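# The Limits of Learning Definite Non-Ancestral Relations from Small and Large Conditioning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal model given by a directed acyclic graph (DAG), a definite non-ancestral (DNA) relation certifies that one variable does not cause another. Chen, Drton and Shojaie (2021) learn such relations from independence tests that condition on few variables or on nearly all of them. We determine how much any correct procedure can deduce from both kinds of test together. For Erdős–Rényi DAGs with $p$ vertices and mean degree $\log p\ll d\ll p$, we find the exact limiting proportion of DNA relations implied by the tests that condition on at most $k$ variables or omit at most $K$. The limit has two phase transitions, and it equals one exactly when $k/d+K/p+p\log p/(2d^2)\ge1-o(1)$. Jointly, the two kinds of test can determine a constant fraction of relations that neither determines alone.

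## 1 Introduction

A causal DAG has one vertex for each variable and one edge for each direct effect. Conditional independences determine it only up to Markov equivalence. When $u$ is an ancestor of $v$ in no member of the equivalence class, $u$ is *definite non-ancestral* to $v$. Such relations restrict the causal order and thereby shrink the search in structure learning.

Chen et al. (2021) give two algorithms that learn DNA relations without learning the skeleton. The first stops the PC algorithm early and uses small conditioning sets. The second, related to work of Squires et al. (2020), removes sinks using large conditioning sets. Neither is complete. One may therefore ask whether better rules could extract more from the same tests, and whether the two kinds of test help each other.

In this work we answer both questions for the random DAG model used in their experiments. In dense graphs the two algorithms leave a middle block of the causal order unresolved. We show that the best possible procedure shortens this block by an explicit factor. For the lower bound, we construct DAGs that pass all the same tests but reverse almost any prescribed pair in the remaining block.

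The information in small conditioning sets was characterized graphically by Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023). Feigenbaum et al. (2023) showed that such sets rarely separate vertices of dense random DAGs. The largest conditioning sets give the moral graph. Recognizing moral graphs is NP-complete (Verma and Pearl, 1993; Li et al., 2019), and we borrow from those papers the view of a DAG as a sequence of clique eliminations.

A random moral graph resembles a random intersection graph, whose generating cliques can often be recovered (Nikoletseas et al., 2012; Göbel et al., 2025). Our problem differs because a definite relation must hold in *every* DAG that fits the tests, however atypical. None of these works determines the proportion of relations implied by small and large sets together.

## 2 Graphical preliminaries

Let $G$ be a DAG on $[p]=\{1,\dots,p\}$. The *family* of $y$ is $F_y=\{y\}\cup\mathrm{pa}(G,y)$. We also put $C_u=\{u\}\cup\mathrm{ch}(G,u)$, so that $u\in F_y$ exactly when $y\in C_u$. The *moral graph* joins $u\ne w$ when $C_u\cap C_w\neq\emptyset$.

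A set $S$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of the subgraph on the ancestors of $S\cup\{u,v\}$ (Lauritzen et al., 1990). We use two known rules (Claassen and Heskes, 2011; Chen et al., 2021, Lemma 2).

**Lemma 1 (Ancestral rules).** Let $u,v,x$ be distinct vertices outside $S$.

1. If $S\cup\{x\}$ d-separates $u,v$ and $S$ does not, then $x$ is an ancestor of some vertex in $S\cup\{u,v\}$.
2. If $S$ d-separates $u,v$ and $S\cup\{x\}$ does not, then $x$ is an ancestor of no vertex in $S\cup\{u,v\}$.

From now on, $G$ contains each edge $i\to j$, $i<j$, independently with probability $q=d/p$. We write $G[j]$ for its subgraph on $[j]$. Put $\lambda=\lceil C\log p/q\rceil$ for a large constant $C$. Logarithms are natural, and "whp" means with probability tending to one. We omit immaterial rounding.

## 3 DNA relations from restricted tests

A *test* asks whether $S$ d-separates $u$ and $v$. It is *small* if $|S|\le k$ and *large* if $|S|\ge p-2-K$. These include all tests made by the two algorithms of Chen et al. at levels $k-1$ and $K$, respectively.

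**Definition 1 (DNA at level $(k,K)$).** Let $[G]_{k,K}$ be the set of all DAGs on $[p]$, in any topological order, that agree with $G$ on all small and large tests. Define
$$D_{k,K}(G)=\{(u,v):u\notin\mathrm{an}(H,v)\text{ for all }H\in[G]_{k,K}\}.$$

This is a subset of the set $D(G)$ of all DNA relations. Suppose a procedure sees only these tests and is correct for every faithful distribution. Then its output lies in $D_{k,K}(G)$, whatever its running time. Exhaustive search attains this bound.

## 4 Limits of learning DNA relations

We assume throughout that
$$\log p\ll d\ll p,\qquad \frac kd\to\kappa,\qquad \frac Kp\to\alpha,\qquad \kappa+\alpha<1,\qquad \frac{d^2}{p\log p}\to c_0\in[0,\infty].$$
Put $c=(1-\kappa-\alpha)c_0$ and $\gamma=(1-\kappa-\alpha)\varphi(c)$, where
$$\varphi(c)=\begin{cases}0,& c\le 1/2,\\ 2-1/c,&1/2\le c\le 2/3,\\ 1-1/(3c),&2/3\le c\le\infty.\end{cases}$$

**Theorem 1 (Exact limit).** Whp, $D_{k,K}(G)$ differs in $o(p^2)$ pairs from
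$$\{(u,v):u>v,\ \text{and }u,v\text{ are not both in }(\kappa p,(\kappa+\gamma)p]\}.$$
Moreover, $|D_{k,K}(G)|/|D(G)|\to1-\gamma^2$ in probability.

We now state the parts of this result. In each, $\delta>0$ is any sufficiently small constant. All proofs are in the appendix.

### 4.1 Small conditioning sets

Small tests order the first $\kappa p$ vertices and keep them early in the causal order.

**Lemma 2 (Reach of small sets).** Let $c_0,\kappa>0$. Whp, every DAG $H$ that agrees with $G$ on small tests has the following properties.

1. If $3\delta p\le v\le(\kappa-\delta)p$ and $u\ge v+2\lambda$, then $u\notin\mathrm{an}(H,v)$.
2. If $c_0<\infty$, every $x\le(\kappa-3\delta)p$ has at least $p/\log^6p$ $H$-descendants in $[\kappa p]$.

Put $m=(\kappa+\delta)p$. Call a vertex after $m$ *anchored* if it has more than $k$ parents in $[m]$, one of which exceeds $m-\delta p/8$.

**Lemma 3 (Blindness of small sets).** Let $c_0>0$. Whp the following holds for every DAG $H$ in which the vertices of $[m]$ have their $G$-parents and all other vertices are anchored. Every small test involving a vertex after $m$ gives d-connection in both $G$ and $H$. Hence $H$ agrees with $G$ on all small tests.

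### 4.2 Large conditioning sets

**Lemma 4 (Removing sinks).** Whp, $u\notin\mathrm{an}(H,v)$ for all $H\in[G]_{k,K}$, $u>p-K$ and $v<u$.

The second algorithm of Chen et al. reports relations only for the $K$ sinks it removes. By Lemma 3, when $c_0>0$ their two algorithms therefore find a proportion at most $1-(1-\kappa-\alpha)^2+o(1)$. Thus $\varphi(c)$ is the factor by which the block between $\kappa p$ and $p-K$ can be shortened.

### 4.3 Both kinds together

**Theorem 2 (Rigidity).** Whp, $u\notin\mathrm{an}(H,v)$ for all $H\in[G]_{k,K}$, $u\ge(\kappa+\gamma+2\delta)p$ and $v\le u-\lambda$.

**Theorem 3 (Rewiring).** Let $c>1/2$. Whp, for all but $o(p^2)$ ordered pairs $u,v$ in $((\kappa+\delta)p,(\kappa+\gamma-2\delta)p]$, some $H\in[G]_{k,K}$ contains $u\to v$.

The following heuristic is a guide to the proofs. A competing DAG covers the moral graph by cliques, one per vertex, starting from its sinks. Let $\varepsilon$ be the density of non-edges at the current position, and $\varepsilon'$ the density at the earliest movable vertices.

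The competitor can divert about $\varepsilon^{-2}$ vertices from their true families. It can make up for them only by freeing a batch of early vertices. This costs at least $\varepsilon p$ cliques in total, and about $\varepsilon\varepsilon'p$ per freed vertex. Rewiring therefore needs $\varepsilon^3p<1$ and $\varepsilon\varepsilon'p<1$, which give the two nonzero branches of $\varphi$. Small tests pin down the earliest vertices and so raise $\varepsilon'$.

## 5 Consequences for structure learning

**Corollary 1 (Trade-off between levels).** The proportion of learnable DNA relations tends to one if and only if $\kappa+\alpha+1/(2c_0)\ge1$.

**Corollary 2 (Joint use of the tests).** Let $d^2\sim p\log p$, $k\sim d/2$ and $K=0$. Whp, almost all relations $(u,v)$ with $p/2<v<u<2p/3$ follow neither from the small tests nor from the large tests. Almost all of them follow from the two together.

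A *layering* is an ordered partition of the vertices with no edge into an earlier layer. The Layered-SP algorithm of Chen et al. searches over the orderings of each layer.

**Corollary 3 (Largest layer).** Whp, every layering valid for all of $[G]_{k,K}$ has a layer with at least $(\gamma-o(1))p$ vertices.

## 6 Conclusion

Theorem 1 gives the exact limit on the DNA relations that small and large conditioning sets can certify in random DAGs. It is an asymptotic statement about oracle tests. We do not know whether a polynomial-time procedure that is correct on all DAGs attains it.

## References

- Alon, N. (1986). Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6.
- Chen, W., Drton, M., Shojaie, A. (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
- Claassen, T., Heskes, T. (2011). A logical characterization of constraint-based causal discovery. *UAI*.
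- Diaconis, P., Graham, R. (1977). Spearman's footrule as a measure of disarray. *JRSS B* 39.
- Feigenbaum, I., et al. (2023). On the unlikelihood of d-separation. arXiv:2303.05628.
- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- Göbel, A., Ruff, J., Schiller, L. (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
- Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Phil. Soc.* 56.
- Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. arXiv:2301.09028.
- Lauritzen, S., Dawid, A., Larsen, B., Leimer, H. (1990). Independence properties of directed Markov fields. *Networks* 20.
- Li, Y., Korb, K., Allison, L. (2019). The complexity of morality. arXiv:1903.01707.
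- Nikoletseas, S., Raptopoulos, C., Spirakis, P. (2012). Maximum cliques in graphs with small intersection number and random intersection graphs. arXiv:1204.4054.
- Pittel, B., Tungol, R. (2001). A phase transition phenomenon in a random directed acyclic graph. *Random Struct. Alg.* 18.
- Squires, C., Amaniampong, J., Uhler, C. (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.
- Verma, T., Pearl, J. (1993). Deciding morality of graphs is NP-complete. *UAI*.
- Wienöbst, M., Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.

## 7 Appendix

### 7.1 Typical properties

Put $L=\lceil\log^2p\rceil$, and write $a\lesssim b$ for $a\le p^{o(1)}b$. An *incidence* is a pair $(u,y)$ with $y\in C_u$. Adjacency and cliques refer to the moral graph. The sets $C_u$ are independent. To *expose* some of them is to condition on values consistent with Lemma 5.

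Besides Chernoff's bound we use two inequalities for independent variables. Decreasing events are positively correlated (Harris, 1960). If each variable influences at most $j$ of the events $A_i$, then $\mathbb P(\bigcap A_i)\le\prod\mathbb P(A_i)^{1/j}$ (Finner, 1992).

**Lemma 5.** The following hold whp.

- (a) Each vertex has $q|I|+O(\sqrt{q|I|\log p}+\log p)$ parents in any earlier interval $I$, and likewise for children in later intervals. This number is positive if $|I|\ge\lambda$.
- (b) For $u\ne v$, the sets $C_u\cap C_v$, $F_u\cap F_v$ and $C_u\cap F_v$ have size $O(q^2p+\log p)$.
- (c) There are at most $Lr(1+qr)$ incidences from any set of at most $r$ vertices to any other such set.
- (d) Each $i$ is an ancestor of every $j\ge i+\lambda$.
- (e) Let $c_0>0$ and $\delta p\le j\le(1-\delta)p$. Any two vertices of $[j]$ have more than $2d$ common neighbours in the moral graph of $G[j+\delta p]$.

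*Proof.* Parts (a)–(c) follow from Chernoff's bound and a union bound.

Part (d) is of a known kind (Pittel and Tungol, 2001). Once $r$ descendants of $i$ are found, each later vertex is a descendant with probability at least $\min(rq,1)/2$. While $r\le1/q$, the next $O((1+r^{-1}\log p)/q)$ vertices double $r$ with probability $1-p^{-4}$. These lengths sum to $O(\log p/q)$. Another stretch of that length gives $4\log p/q$ descendants. Each later vertex has a parent among them with probability at least $1-p^{-4}$.

For (e), expose the two vertices. As $q^2p\to\infty$, every other vertex of $[j]$ independently shares a child in $(j,j+\delta p]$ with each of them with probability $1-o(1)$. ∎

### 7.2 Proofs of Lemmas 2–4

*Proof of Lemma 2.* Let $3\delta p\le y\le(\kappa-\delta)p$ and $P=\mathrm{pa}(G,y)$. Let $y^-$ be the last non-parent before $y$. By Lemma 5(a), $|P|<k$ and $y-y^-\le L$. The set $P$ d-separates $y$ and $y^-$.

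If $u\ge y+2\lambda$, both $y$ and $y^-$ have directed paths to $u$ whose other vertices exceed $y$. So they are d-connected given $P\cup\{u\}$, and Lemma 1(2) gives part 1.

Next let $x\in P$. By Lemma 5(a,b), each of $x,y^-$ lies in $[y-2\delta p]$ or has a parent in $[y-2\delta p]\setminus P$. By Lemma 5(d,e), these two vertices coincide or have a common neighbour outside $P$ in the moral graph of the ancestors of $y$. Hence $y,y^-$ are d-connected given $P\setminus\{x\}$. Applying Lemma 1(1) to every $x\in P$ and using acyclicity, each $x\in P$ is an $H$-ancestor of $y$ or $y^-$.

A vertex $x\le(\kappa-3\delta)p$ has at least $\delta d/2$ children in $((\kappa-3\delta)p,(\kappa-2\delta)p]$. So we can choose $r=d/L^2$ of its $H$-descendants in $[(\kappa-2\delta)p]$. They have at least $r\delta d/2-r^2L$ distinct $G$-children in the next interval of length $\delta p$. Dividing by $L+1$ gives part 2. ∎

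*Proof of Lemma 3.* By Lemma 5(a), $G$ itself satisfies the hypothesis on $H$. Consider a small test $(u,v,S)$ involving a vertex after $m$. Its ancestral set contains $[m-\delta p/4]$.

Each vertex after $m$ has more than $k$ parents in $[m]$. Each vertex of $(m-\delta p/2,m]$ has more than $k$ parents in $[m-\delta p/2]$. So both $u$ and $v$ reach $[m-\delta p/2]$ along parents outside $S$, and Lemma 5(e) connects them. Tests within $[m]$ depend only on $G[m]$. ∎

*Proof of Lemma 4.* Let $x$ be the last parent of $u$. It has $O(\log p)$ children before $u$. Expose all vertices after $u/2$. Each $w\le u/2$ independently satisfies $C_w\cap C_x\cap[u]=\{u\}$ with probability $q(1-q)^{O(\log p)}$.

The expected number of such $w$ is $\Omega(d)$ if $q\le1/\log p$, and $p^{1-o(1)}$ otherwise. So whp one exists for every $u$. Then $[u-1]\setminus\{x,w\}$ d-separates $x,w$, and adding $u$ connects them. Apply Lemma 1(2). ∎

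### 7.3 Proof of Theorem 2

Lemma 4 handles $u>p-K$, and hence the case $c=\infty$. It also shows that $[p-K]$ is ancestral in $H$. We may therefore restrict both graphs to this set and rename $p-K$ as $p$. This leaves $c$ unchanged, so assume $K=0$ and $c<\infty$.

List the vertices $x_1,x_2,\dots$ in a reverse topological order of $H$. Let $Q_t$ be the $H$-family of $x_t$, and put $R_t=\{x_1,\dots,x_t\}$ and $\sigma(x_t)=t$. Each $Q_t$ is a clique, and
$$\text{every moral edge at }u\text{ lies in one of }Q_1,\dots,Q_{\sigma(u)}.\tag{1}$$

Call step $t$ *regular* if $\mathrm{ch}(G,x_t)\subseteq R_{t-1}$ and $Q_t\subseteq F_{x_t}$. Suppose the first $t_0$ steps are regular, and put $b=p-t_0$. Then $R_{t_0}$ is closed under $G$-descendants, so Lemma 5(d) gives
$$(b+\lambda,p]\subseteq R_{t_0}\subseteq(b-\lambda,p].\tag{2}$$
We show that step $t_0+1$ is regular whenever $b\ge(\kappa+\gamma+\delta)p$. By induction, each $u$ in the theorem is then listed before its other $G$-ancestors, which proves the theorem.

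Put $\varepsilon_j=(1-q^2)^{p-j}$ and $\varepsilon=\varepsilon_b=p^{-\beta}$.

#### Steps with $c_0=0$ or $\beta\le1/5$

Put $n=b-3\lambda$ and $W=(n-\delta'p,n]$ for a small constant $\delta'$. Take an incidence $(x,y)$ with $y>n$ and a vertex $z\notin F_y$, and expose $x,z$. Each $w\in W\setminus(C_x\cup C_z)$ independently satisfies
$$C_w\cap C_x=\{y\},\qquad C_w\cap C_z=\emptyset$$
with probability at least $q\exp(-2.1q^2(p-n+\delta'p))$. The expected number of such $w$ is $\gg\log p$. So whp one exists for all $b,x,y,z$.

Let $x=x_{t_0+1}$, and let $y\in C_x\setminus R_{t_0}$ with $y>n$. By (1), $Q_{t_0+1}$ contains every $w$ with $C_w\cap C_x=\{y\}$. It therefore contains no $z\notin F_y$. Those $w$ lie in no other $F_{y'}$ with $y'\in C_x$, so there is at most one such $y$.

A vertex $x\le n$ would have two, by (2) and Lemma 5(a). Hence $x>n$, the only such $y$ is $x$, and the step is regular.

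#### Scales for the remaining steps

We will show that any irregularity grows faster than the following steps can accommodate.

Put $\eta=\min(c_0\delta,0.1)/100$. Since $c(1-\varphi(c))=\min\{c,\max(1/3,1-c)\}$, at least one of the following holds:
$$\text{(A)}\ \ \beta\le\tfrac13-50\eta,\qquad\qquad\text{(B)}\ \ \beta\le1-\max(c,\tfrac12)-50\eta.$$
Define
$$h=p/L,\quad \nu=q\varepsilon h,\quad s=2L^4/\varepsilon,\quad T=p^{10\eta}\max(\varepsilon^{-2},q^{-1}),\quad T'=4\lceil2/\eta\rceil T+1.$$
Since $q^2p=\Theta(\log p)$ and $\beta>1/5$,
$$T'/p,\ \ qT\varepsilon,\ \ qs,\ \ s/(\varepsilon p)\ \lesssim p^{-10\eta},\qquad\text{and in case (A), }\ T'/(\varepsilon p)\lesssim p^{-10\eta}.\tag{3}$$
Now put $n=b-3h$ and
$$W=(n-h,n],\quad W'=(n,n+h],\quad Z=(n+h,n+2h],\quad J=(b-T',b+T'],\quad U=(n-h,p].$$

If $u$ is exposed and $w\notin C_u$, then $u,w$ are non-adjacent with probability $(1+o(1))\varepsilon_{\max(u,w)}$. For boundedly many exposed $u$, these events are independent up to a factor $1+O(qL)$, by Lemma 5(b). Also $\varepsilon_j\sim\varepsilon$ for $n-h\le j\le b+h$.

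A pair $u,w\le b+h$ is *thin* if $|C_u\cap C_w|\le1$. Consider an incidence $(u,y)$ with $n<u\le b+T'$ and $y\in J\cup\{u\}$. Its *marks* are the pairs $\{u,w\}$ with $w\in W$ and $C_u\cap C_w=\{y\}$.

**Lemma 6.** Whp the following hold for all these $b$.

- (a) If a clique $Q$ has more than $s$ vertices in $U$, then $|Q\setminus F_y|\le s$ for some $y$.
- (b) If $\mu\ge1/2$ is fixed and $\varepsilon_a\ge p^{-\mu}$, cliques in $(a,p]$ have size $\lesssim p^{\mu+\eta}$.
- (c) Disjoint sets $S,S'$ with $|S|\le s$ have $\lesssim|S|+|S'|$ thin pairs between them. Each vertex has $\lesssim\varepsilon d$ thin partners in each family.
- (d) Each incidence as above has between $\nu/2$ and $2\nu$ marks. For $x\le n$ and $y\in C_x\cap Z$, at least $\nu/2$ vertices $w\in W'$ have $C_x\cap C_w=\{y\}$.
- (e) Each vertex outside $F_y$ lies in $\lesssim1$ marks whose other end is in $F_y$.
- (f) Let $y\in J$, and let $S$ be disjoint from $F_y$ with $|S|\le s$. Then $\gtrsim T\varepsilon^2|S|$ vertices $w\in W$ have a non-neighbour in $S$ and lie in a mark of some $(r,y)$ with $y-T\le r<y$.

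*Proof.* (a) This is an analogue of the single-label clique theorem of Nikoletseas et al. (2012). Expose a set $S\subseteq U$ with $|S|\le s$. Call $y$ *heavy* if $|F_y\cap S|>2L$. By Lemma 5(c), fewer than $|S|\le1/q$ vertices are heavy. So a vertex $w\notin S$ has at most $L$ heavy children, except with probability $e^{-L}$.

Condition on these children, and delete their families and $F_w$ from $S$. If more than $4L^2/\varepsilon$ vertices remain, Finner's inequality bounds the probability that $w$ is adjacent to all of them by $e^{-L}$. Independence over $w$ and a union bound over $S$ now give the following. For all but fewer than $|S|$ common neighbours $w$ of $S$, at most $L+1$ families containing $w$ cover all but $4L^2/\varepsilon$ vertices of $S$.

Apply this to $s/2$ vertices of $Q\cap U$. Some $F_y$ contains a subset $S'$ of them with $|S'|\ge L^3/(2\varepsilon)$. Every other family has at most $L$ vertices in $S'$. So each vertex of $Q\setminus F_y$ is an exception for $S'$, and there are fewer than $s$ of them.

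(b) Expose a set $S\subseteq(a,p]$ of size $r=p^{\mu+\eta}$. For $w<\min S$, let $\xi$ count the non-neighbours of $w$ in $S$. Its mean $z$ is at least $p^\eta/2$. Each fixed moment of $\xi$ is within a factor $1+O(qL)$ of its value for independent indicators. Thus
$$\mathbb E(\xi-z)^{2i}=O(z^i+qLz^{2i}).$$
Taking $i=\lceil1/\eta\rceil$ gives $\mathbb P(\xi=0)=O(qL)$. Since $dL=o(r)$, the set $S$ has at most $rL$ earlier common neighbours, except with probability $2^{-rL}$. Take a union bound, and let $S$ be the last $r$ vertices of a clique.

(c) Expose $S$. Remove from each $C_u\cap(b+h,p]$, $u\in S$, the at most $sL=o(1/q)$ elements shared with the others. A thin pair $u,w$ requires $C_w$ to meet the reduced set at most once. These events are independent over all $(u,w)\in S\times S'$ and have probability $\lesssim\varepsilon$. As $\varepsilon s\lesssim1$, Chernoff's bound and a union bound give the first claim.

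For the second claim, expose the vertex. Each other $w\ne y$ is independently a thin partner in $F_y$ with probability $\lesssim q\varepsilon$.

(d) Expose the first vertex of the incidence. All but $O(d)$ of the $h$ candidates qualify independently with probability $(1+o(1))q\varepsilon$.

(e) Expose the vertex $u\notin F_y$. Set aside $y$ and the at most $L$ vertices of $C_u\cap F_y$. Any other partner must be a parent of $y$ and of one of the $\lesssim qT$ vertices of $C_u\cap(J\cup\{u\})$, and of no other vertex in $C_u$. These events are independent over partners, with total mean $\lesssim pq^3T\varepsilon\lesssim1$.

(f) Expose $S$ and all vertices after $n$. At least $h/2$ vertices $w\in W$ lie outside $\bigcup_{u\in S}C_u$. Condition on $y\in C_w$, which has probability $q$.

By the second moment method and (3), $w$ lies in a required mark with probability $\gtrsim qT\varepsilon$. Likewise it has a non-neighbour in $S$ with probability $\gtrsim\varepsilon|S|$. Both events are decreasing in the rest of $C_w$. By Harris's inequality, the expected count is
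$$\gtrsim hq^2T\varepsilon^2|S|\gtrsim T\varepsilon^2|S|\ge p^{10\eta}|S|.$$
Chernoff's bound therefore permits a union bound over $S$. ∎

#### Measuring irregularity

Give each clique $Q_t$ a *type* and a set $\mathrm{ex}(Q_t)$ of at most $s$ *extra* vertices, as follows.

- If $t\le t_0$, the type is $x_t$ and there are no extras.
- If $t>t_0$ and $|Q_t\cap U|>s$, the type is a vertex $y$ from Lemma 6(a), and $\mathrm{ex}(Q_t)=Q_t\setminus F_y$.
- Otherwise $Q_t$ is untyped, and $\mathrm{ex}(Q_t)=Q_t\cap U$.

Let $\tau(y)\le\infty$ be the first time type $y$ is used. Define
$$f(t)=t-|\{y:\tau(y)\le t\}|,\qquad g(t)=|\{y\le b-T':\tau(y)\le t\}|,\qquad I(t)=\sum_{i\le t}|\mathrm{ex}(Q_i)|.$$
So $f$ counts the cliques that are untyped or repeat a type. Put $\Phi=f+g+I/s$. These functions are nondecreasing and vanish at $t_0$, and $\Phi$ grows by at most $3$ per step.

Fix $t\le t_0+T'$. Call a mark of $(u,y)$ *misplaced* if it lies in one of $Q_1,\dots,Q_t$ that is not of type $y$. One end is then an extra of that clique. The other end is an extra or lies in the family of the clique's type. By Lemma 6(c,e),
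$$\text{the number of misplaced marks is }\lesssim I(t).\tag{4}$$

**Claim 1.** The set $X=R_t\cap[n]$ has size $\lesssim p^{-10\eta}\Phi(t)$.

*Proof.* By (2), $|X|\le T'$. There are at least $|X|qh/2$ incidences from $X$ to $Z$. By Lemma 5(c), $\lesssim(|X|+g)qT$ of them end at a type used by time $t$. Each of the others gives at least $\nu/2$ thin edges from $X$ to $W'$, by Lemma 6(d). These edges lie in $Q_1,\dots,Q_t$ by (1), but in no family of a used type.

By Lemma 6(c), a typed clique $Q$ contains $\lesssim\varepsilon d\,|\mathrm{ex}(Q)|$ of them. An untyped clique contains $\lesssim s+\omega$, where $\omega$ is the size of the largest clique in $X$. Hence
$$|X|\,\varepsilon p\lesssim(|X|+g)\,\varepsilon T+\varepsilon d\,I+f\,(s+\omega).\tag{5}$$

In case (A), $f\omega\le T'|X|\lesssim p^{-10\eta}\varepsilon p\,|X|$.

In case (B), note that $R_t$ is closed under $H$-descendants and has at most $T'$ vertices in $[\kappa p]$. Lemma 2(2), with a small enough constant, gives $X\subseteq(a,p]$ with $\varepsilon_a\ge p^{-c-\eta}$. If $\kappa=0$, take $a=0$. Lemma 6(b) then gives $\omega\lesssim p^{-10\eta}\varepsilon p$.

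In both cases, divide (5) by $\varepsilon p$ and use (3). ∎

Call an incidence $(u,y)$ with $y\in J\cup\{u\}$ *unpaid* if $\sigma(u)\le t$ and $\sigma(u)<\tau(y)$. Let $E(t)$ count these incidences. Regularity excludes $u\in R_{t_0}$. If $u>n$, all marks of an unpaid incidence are misplaced, by (1). Since $s/\nu\lesssim q\varepsilon^{-2}$, (4) and Claim 1 give
$$E(t)\lesssim I(t)/\nu+qT|X|\lesssim p^{-10\eta}\,qT\,\Phi(t).\tag{6}$$

Let $\pi(z)=p+1-z$, and let bars denote the minimum with $t+1$. The *displacement* of $z$ is
$$\Delta(z)=\max\big(|\bar\sigma(z)-\bar\pi(z)|,\ |\bar\tau(z)-\bar\pi(z)|\big).$$
Put $N_T=|\{z:\Delta(z)>T\}|$. The next claim bounds displacements by inversions, in the spirit of Diaconis and Graham (1977).

**Claim 2.** $\sum_{i\le t}f(i)+TN_T\lesssim p^\eta E(t)/q$.

*Proof.* Put $a(z)=\max(\bar\pi(z)-\bar\sigma(z),\ \bar\tau(z)-\bar\pi(z),\ 0)$, and fix an integer $\ell\ge1$. Consider the pairs $r<y$ with
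$$\pi(y)\le t,\qquad \bar\tau(y)-\bar\sigma(r)>4\ell.\tag{7}$$
Each $z$ lies in at least $a(z)-4\ell-1$ of them. It suffices to check this when $a(z)>4\ell$, and there are two cases.

- Suppose $a(z)=\bar\pi(z)-\bar\sigma(z)$. Of the $\bar\pi(z)-1$ last vertices $y$, at most $\bar\sigma(z)+4\ell$ have $\bar\tau(y)\le\bar\sigma(z)+4\ell$.
- Suppose $a(z)=\bar\tau(z)-\bar\pi(z)$. Of the $\bar\tau(z)-4\ell-1$ vertices listed first, at most $\pi(z)$ are at least $z$.

Let $S=\{z:\Delta(z)>\ell\}$. Let $\sigma',\tau'$ equal $\bar\sigma,\bar\tau$ on $S$ and $\bar\pi$ elsewhere. Let $\mathcal P$ be the set of pairs $r<y$ with $\pi(y)\le t$ and $\tau'(y)-\sigma'(r)>2\ell$. It contains all pairs in (7), and each of its pairs has $\bar\sigma(r)<\bar\tau(y)$. A pair in $\mathcal P$ that is an edge of $G$ has $y\in J$, by regularity and (2), and so is unpaid.

If $S$ is empty, so is $\mathcal P$. For each positive value of $|S|$ there are only $p^{O(|S|)}$ possible sets $\mathcal P$, whatever $G$ is. So whp every one of them contains at least $q|\mathcal P|/2-L|S|$ edges. Therefore
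$$\Theta(\ell):=\sum_z(a(z)-5\ell)_+\le\frac4q\big(E(t)+L|S|\big).\tag{8}$$

Put $\Gamma=\sum_z(\bar\tau(z)-\bar\sigma(z))_+$. Since $\sum_z(\bar\tau(z)-\bar\sigma(z))=\sum_{i\le t}f(i)\ge0$, the number $\Gamma$ bounds both $\sum_{i\le t} f(i)$ and $\sum_z(\bar\sigma(z)-\bar\tau(z))_+$. If $\bar\tau(z)>\bar\sigma(z)$, then $(z,z)$ is unpaid and the difference is at most $2a(z)$. Thus
$$\Gamma\le10\ell E(t)+2\Theta(\ell).$$

Put $\Psi(\ell)=\sum_{z:\Delta(z)>\ell}\Delta(z)$. From $\Delta\le a+(\bar\sigma-\bar\tau)_+$ we get $\Psi(10\ell)\le2\Theta(\ell)+2\Gamma$. Also $|S|\le\Psi(\ell)/\ell$. For $\ell$ of order $p^\eta/q$, these bounds and (8) give
$$\Gamma+\Psi(10\ell)\lesssim p^\eta E(t)/q+p^{-\eta}\Psi(\ell).$$
Iterate $\lceil3/\eta\rceil$ times, starting from $\Psi\le p^2$. The last term becomes $o(1)$ and can be dropped, because the left side is an integer. The final threshold is below $T$, so the claim follows. ∎

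**Claim 3.** If $t_0\le t_1$ and $t=t_1+4T\le t_0+T'$, then $\Phi(t_1)\le p^{-\eta}\Phi(t)$.

*Proof.* By (6) and Claim 2,
$$f(t_1+3T)+N_T\lesssim p^{-9\eta}\Phi(t).\tag{9}$$
Call a type $y$ *premature* if $\tau(y)\le t_1$ and $\pi(y)>t_1+T$. There are at most $N_T$ such types, and they include those counted by $g(t_1)$. It remains to bound $I(t_1)$.

Among $Q_1,\dots,Q_{t_1}$, set aside the cliques that are untyped, have a premature type, or have a type used more than once by time $t_1+3T$. They contribute at most $2f(t_1+3T)+N_T$ to $I(t_1)/s$. Let $I'$ be the number of extras in the remaining cliques.

A remaining clique $Q$ with extras has a type $y\in J$, by (2). By Lemma 6(f), it fails to contain $\gtrsim T\varepsilon^2|\mathrm{ex}(Q)|$ marks of incidences $(r,y)$ with $\pi(r)\le t_1+2T$. If $\sigma(r)\le t_1+3T$, such a mark is misplaced, by (1). Otherwise $\Delta(r)>T$, and each such $r$ has $\lesssim qT\nu\lesssim\varepsilon T$ marks. Marks of different types are distinct, so (4) gives
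$$T\varepsilon^2I'\lesssim I(t)+\varepsilon TN_T.$$
Hence $I'/s\lesssim p^{-10\eta}\Phi(t)+N_T$, and (9) finishes the proof. ∎

Apply Claim 3 repeatedly, $\lceil2/\eta\rceil$ times. This gives $\Phi(t_0+1)\le3T'/p^2<1/s$, so $\Phi(t_0+1)=0$. By (6), no incidence is unpaid at time $t_0+1$.

Let $x=x_{t_0+1}$. Since $(x,x)$ is not unpaid, $Q_{t_0+1}$ has type $x$. It has no extras, and $x>b-T'$ because $g(t_0+1)=0$. The children of $x$ in $J$ must be earlier types, so they lie in $R_{t_0}$. Its later children lie there by (2). The step is regular. ∎

### 7.4 Proof of Theorem 3

Put $n=(\kappa+\gamma-2\delta)p$ and $N=p-K-\lambda$. We change only the parents of vertices in $(m,n]$, and choose the new parents in $[n]$. We keep these vertices anchored and preserve the moral graph of $G[N]$.

This suffices. Small tests are preserved by Lemma 3. A large test involves a vertex of $[p-K,p]$. By Lemma 5(a,d), every vertex of $[N]$ reaches that vertex along unchanged edges. So the ancestral sets of the test in $G$ and $H$ coincide, contain $[N]$, and have the same moral graph.

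If $c=\infty$, whp every pair in $[n]$ has a common child in $(n,N]$. Give each vertex of $(m,n]$ only its $G$-parents in $[m]$, and add $u\to v$.

Now let $c<\infty$, and work in $G[N]$. Write
$$\varepsilon=(1-q^2)^{N-n}=p^{-\beta+o(1)},\qquad (1-q^2)^{N-m}=p^{-c'+o(1)}.$$
Here $\beta=\max(1/3,1-c)+2c_0\delta$ and $c'=c-c_0\delta$. For small $\delta$,
$$\tfrac13<\beta<\tfrac12,\qquad c'>\tfrac12,\qquad\beta+c'>1.\tag{10}$$
Call a pair in $[n]$ *open* if it has no common child after $n$. Every non-adjacent pair in $[n]$ is open. The unchanged families cover all moral edges that are not open.

Take $T\sim p^{2/3}$, divisible by $2L^6$. Put $Y=(n-T,n]$ and $B=(m,m+4T]$.

Split $Y$, from the top down, into intervals $Y_0,Y_1,\dots$ of size $2L^4$. Let $Z_i$ consist of $Y_i$ and all earlier vertices joined to it by an open edge. Split $B$ into groups of size $L^6$, and let $Z'_j$ be the set of parents in $[m]$ of group $j$.

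**Lemma 7.** The following hold whp.

- (a) Each vertex of $[n]$ has at most $\max(L,12\varepsilon|I|)$ non-neighbours in any interval $I\subseteq[n]$. Each vertex of $[m+4T]$ has $\lesssim1+Tp^{-c'}$ non-neighbours in $B$.
- (b) Each vertex of $[n]$ has at most $2L$ non-neighbours in each $Z_i$. Each vertex of $[m]$ has at most $L$ in each $Z'_j$.
- (c) $Z_0$ is a clique of size $\lesssim\varepsilon d$.
- (d) There is a clique $A\subseteq(m-10d,m]$ with $|A|\ge5d$.

*Proof.* For (a), expose the vertex and apply Chernoff's bound.

For (b), fix $z$. Condition on $G[n]$ and expose $Y_i\cup\{z\}$. Each vertex of $Z_i$ lies in some $F_x$ with $x\in C_y\cap[n]$ and $y\in Y_i$, which leaves $\lesssim T$ candidates. A non-neighbour of $z$ in $Z_i\setminus Y_i$ forms open pairs with $z$ and with a vertex of $Y_i\setminus\{z\}$. Candidates do so independently, with probability $\lesssim\varepsilon^2$. By (10) the mean is $o(1)$, so at most $L$ do. Part (a) handles $Y_i$ itself. For $Z'_j$, condition on $G[m+4T]$ and expose $z$. The mean is then $\lesssim dp^{-c'}$, which is again $o(1)$.

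For (c), whp $G$ has no edge inside $Y_0$, so the candidates are the $\lesssim d$ parents of $Y_0$. Any $j\le3$ distinct pairs are all open with probability $(1-jq^2+O(q^3))^{N-n}\sim\varepsilon^j$. Hence $\mathbb E|Z_0|\lesssim\varepsilon d$. The expected number of non-adjacent pairs in $Z_0$ is $\lesssim\varepsilon+d\varepsilon^2+d^2\varepsilon^3$, which is $o(1)$ by (10).

For (d), the interval contains $o(d)$ non-adjacent pairs in expectation. Delete one vertex from each. ∎

The next lemma adapts the random clique cover of Alon (1986).

**Lemma 8.** Assume the conclusions of Lemma 7. Let $V_1\subseteq V_2\subseteq[n]$, and let $Y'\subseteq Y$ be disjoint from $V_2$. For $i=1,2$, suppose each vertex of $A\cup V_i$ has at most $\Delta_i$ non-neighbours in $V_i$, where $\Delta_i\ge1$. Suppose also that each vertex of $V_2$ has at most $|Y'|/4$ non-neighbours in $Y'$, and that $|Y'|\ge\Delta_1\Delta_2L$.

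Then there are cliques $Q_y$, $y\in Y'$, with $y\in Q_y\subseteq\{y\}\cup V_2\cup A$, each containing at least half of $A$, that cover all edges in $V_2$ meeting $V_1$.

*Proof.* For each $y$, sample $S_i\subseteq V_i$ independently at rate $1/(30\Delta_i)$. Form a clique from $y$ and the following vertices:

- those of $S_2$ with no non-neighbour in $S_2\cup\{y\}$;
- those of $S_1\cup A$ with no non-neighbour in $S_1\cup S_2\cup\{y\}$.

If less than half of $A$ is included, use instead $y$ and its neighbours in $A$.

Fix an edge $\{x,z\}$ with $x\in V_1$ and $z\in V_2$. At least half of $Y'$ is adjacent to both ends. For such a $y$, condition on $x\in S_1$ and $z\in S_2$. One of the ends is discarded with probability at most $1/10$. By Markov's inequality, the other sampled vertices exclude over a third of $A$ with probability at most $1/5$. The vertices $x,z,y$ exclude $o(|A|)$, by Lemma 7(a).

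So $Q_y$ covers the edge with probability $\Omega(1/(\Delta_1\Delta_2))$. The edge stays uncovered with probability $e^{-\Omega(L)}<p^{-2}$. ∎

Let $u,v$ be any adjacent vertices of $M=(m+4T,n-T]$. By Lemma 7(a), this excludes only $o(p^2)$ pairs from $(m,n]$. We define the families of $H$ in five stages.

1. **Open edges meeting $Y$.** The family of $n$ consists of $Z_0$ and the vertices of $A$ with no non-neighbour in $Z_0$. This omits $\lesssim\varepsilon^2d^2$ vertices of $A$, which is $o(d)$. For $i\ge1$, apply Lemma 8 with $V_1=V_2=Z_i$, taking $Y'$ to be the lower half of $Y_{i-1}$.

2. **Edges inside the sets $Z'_j$.** Apply Lemma 8 with $V_1=V_2=Z'_j$, using the upper half of a different $Y_i$, $i\ge1$, for each $j$. This uses $o(T)$ vertices.

3. **Edges in $[n]\setminus Y$ meeting $B$.** At least $T/3$ vertices of $Y$ are still unused. Apply Lemma 8 to all of them, with $V_1=B$ and $V_2=[n]\setminus Y$. This is possible because, by (10),
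$$\Delta_1\Delta_2\lesssim(1+Tp^{-c'})\,p^{1-\beta}\le Tp^{-\Omega(1)}.$$

4. **Displaced families.** Match the vertices of $Y\cup\{u,v\}$ to distinct $G$-parents in $B$. Hall's condition holds for all $u,v$ at once, except with probability at most $\sum_{1\le r\le T+2}p^{2r}(1-q)^{r(4T-r)}=o(1)$. If $x$ is matched to $y$, give $x$ the parents $F_y\setminus(Y\cup B)$. Unmatched vertices of $B$ keep their parents in $[m]$.

5. **The vertices of $M$.** Give $u$ its neighbours in $A$ as parents. Give $v$ the parent $u$, together with their common neighbours in $A$. Every other vertex of $M$ keeps its parents outside $B$.

The graph $H$ is acyclic, with topological order
$$[m],\quad u,\quad v,\quad M\setminus\{u,v\},\quad B,\quad Y,\quad (n,p].$$
Every new family is a clique, and every changed vertex is anchored.

It remains to check that all open edges are covered. Stages 1 and 3 cover those meeting $Y\cup B$. Any other open edge lies in $F_y\setminus(Y\cup B)$ for some $y\le n$. It is covered by Stage 2 if $y\in B$, by Stage 4 if $y\in Y\cup\{u,v\}$, and otherwise by the $H$-family of $y$. So $H[N]$ and $G[N]$ have the same moral graph, and $H$ contains $u\to v$. ∎

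### 7.5 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* By Lemma 5(d), $D(G)$ contains no pair $(u,v)$ with $v\ge u+\lambda$. By Lemma 4 with $K=(1-\delta)p$, it contains every pair with $u>\max(v,\delta p)$. Since $\lambda=o(p)$, this gives $|D(G)|\sim p^2/2$.

Suppose $c_0>0$. Lemma 2(1) and Theorem 2 show that $D_{k,K}(G)$ contains all but $O(\delta p^2)$ of the stated pairs. Theorem 3 shows that it contains only $O(\delta p^2)$ pairs inside the block. Let $\delta\to0$.

If $c_0=0$, then $\gamma=0$. Apply Theorem 2 with $k=0$, and use $D_{0,K}(G)\subseteq D_{k,K}(G)$. ∎

*Proof of Corollary 1.* We have $\gamma=0$ exactly when $c\le1/2$, which is the stated inequality. ∎

*Proof of Corollary 2.* With both kinds of test, $c=1/2$ and $\gamma=0$. The large tests alone imply at most $D_{0,0}(G)$, for which $c=1$ and the block is $(0,2p/3]$. For the small tests alone, let every vertex after $m$ keep only its parents in $[m]$, and add $u\to v$. By Lemma 3, no small test changes when $u,v>m$. ∎

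*Proof of Corollary 3.* By Theorem 3, for all but $o(p^2)$ pairs in the block, both $u\to v$ and $v\to u$ occur in members of $[G]_{k,K}$. Each such pair lies within one layer. Some vertex forms such pairs with all but $o(p)$ vertices of the block. ∎
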